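# Change-point detection for expanding Piecewise Deterministic Markov Processes with periodic observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Piecewise Deterministic Markov Process that stays at rest until an exponential time and then follows a linear flow with a dominant real growth rate $v>0$. It is observed with step $\delta$, through a Lipschitz periodic link function and a regular noise, for instance Gaussian. For every scalar flow, and for multivariate flows under an irreducibility condition, we find the optimal detection cost to first order as the delay penalty tends to zero, together with a computable strategy that attains it. Not knowing where the jump falls between two observation dates lowers the information per observation by exactly $\min(v\delta,C)$, where $C$ is the mutual information rate of an explicit stationary model. The threshold $v\delta=C$ decides whether finite grids approximate the model in relative entropy per observation. For scalar flows with distinct transcendental ratios $e^{v\delta}$, it decides whether the new regime can be identified at logarithmic cost. For a scalar flow and a Gaussian phase sensor, it decides whether the jump date can be recovered exactly.

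## 1 Introduction

Piecewise Deterministic Markov Processes (PDMPs), introduced by Davis [6], model systems that follow a differential equation between random jumps. When a jump only changes the regime and the position is measured through noise at regular dates, deciding that the jump has occurred is a change-point problem. It differs from the classical one in that the jump falls between two observation dates, and the whole subsequent trajectory depends on where it falls. Our purpose is to compute the cost of this hidden continuous parameter, for expanding linear flows observed through a periodic link function.

Stopping and control of partially observed PDMPs are studied in [1, 2], with observations made at the jumps. Cleynen and de Saporta [4] consider a jump that is entirely hidden. They approximate the value function by quantizing first the hidden state and then the filter, and they propose a strategy whose optimality is left open; see [5] for impulse control. On the statistical side, Lai [12] and Tartakovsky and Veeravalli [21] show that the optimal delay is governed to first order by the growth rate of the post-change log-likelihood ratio, when this rate exists. Hidden Markov models are treated in [7], and independent non-stationary observations in [14]. For an expanding PDMP, the likelihood averages over exponentially many distinct trajectories, and these works do not give its growth rate.

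A related problem is to estimate the initial state of an expanding system from a noisy orbit [3]. Hen and Merhav [8] bound the required signal-to-noise ratio from below in terms of the Lyapunov exponent. Lalley and Nobel [13] show that for uniformly hyperbolic systems no level of Gaussian noise allows consistent denoising. An unstable linear system can be tracked when its exponent is below the channel capacity [16], but this uses a specially designed encoder. Here the sensor is given and has no memory.

In the present paper, we prove that the log-likelihood ratio grows at the rate
$$\Gamma=D-\min(v\delta,C),$$
where $D$ is the rate when the jump date is known. This holds for every scalar exponential flow, and for the multivariate linear flows of Section 3.1. In the scalar case with $e^{v\delta}$ transcendental, $C$ is simply the mutual information between a uniform phase and one observation. This covers all rational values of $v\delta$. We deduce the first-order value of the detection problem and an asymptotically optimal strategy. We also obtain sharp thresholds for finite-grid approximation and, in scalar cases, for identifying the new regime and for dating the jump. The costs are those of [4], but we take an infinite horizon, a constant jump intensity and a periodic link.

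The main tool is an inequality between conditional variances at neighbouring scales (Lemma 4.2). Its error term can be summed over infinitely many scales, which is why no Diophantine condition on $e^{v\delta}$ is needed. The resulting dichotomy resembles the dimension formula for self-similar measures, proved by Hochman [9] under exponential separation, by Varjú [22] for transcendental Bernoulli convolutions, and recently in general [11, 17]. The idea of summing variances over scales is borrowed from Kittle and Kogler; see [11]. Those results concern sums of independent variables, whereas our posterior laws are products of random likelihoods, and we do not use them.

The rest of the paper has the following structure. Section 2 presents the model and the stopping problem. Section 3 states the results and constructs the strategy. The proofs are in Section 4, and Section 5 concludes. Routine proofs are collected in the appendix.

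## 2 Model and problem setting

In this section we define the process and its observations, give examples, and state the stopping problem.

### 2.1 Continuous-time PDMP model

The process has a mode in $\{0,1,\dots,d\}$ and a position $x_t\in\mathbb R^p$. It starts from $(0,x_0)$. Its local characteristics are

- the flows $\Phi_0(x,t)=x$ and $\Phi_a(x,t)=e^{tM_a}x$ for $1\le a\le d$, where $M_a$ is a real matrix;
- a jump intensity equal to $\lambda>0$ in mode $0$ and to $0$ in the other modes;
- a jump kernel that keeps the position and selects mode $a\geq1$ with probability $\pi_a>0$.

We write $T$ for the jump time and $a_T$ for the new mode.

An observation $Y_n\in\mathbb Y$ is made at each date $n\delta$, $n\ge1$. Given the trajectory, the observations are independent. Let $\nu$ be the law of an observation before the jump. At position $x$, an observation has density $w(\cdot|x)$ with respect to $\nu$, so that $w(\cdot|x_0)=1$. We assume that $w(y|x)$ is $\mathbb Z^p$-periodic in $x$. The basic case is
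$$Y_n=F(x_{n\delta})+\sigma\varepsilon_n, \tag{1}$$
where $F$ is a Lipschitz periodic function, possibly vector-valued, $\sigma>0$, and the $\varepsilon_n$ are independent standard Gaussian variables.

### 2.2 Examples

**Example 1.** Take $p=1$, $x_0>0$ and $\Phi_a(x,t)=e^{v_at}x$ with $v_a>0$. These are the increasing flows of Model 1.a in [4]. With $F(x)=\sin 2\pi x$, the problem is to detect the onset of an exponential chirp.

**Example 2.** In Example 1, take $d=1$ and $F(x)=e^{2\pi ix}\in\mathbb C\simeq\mathbb R^2$ in (1). We call this the Gaussian phase sensor.

**Example 3.** Let $e^{\delta M_1}$ be an integer matrix with irreducible characteristic polynomial. Suppose that the eigenvalue of $M_1$ of largest real part is unique, real and positive, and that $x_0$ has a non-zero component along it. For instance, $e^{\delta M_1}$ may be the companion matrix of $z^3-6z^2+9z-1$. The sampled post-change trajectory, modulo $\mathbb Z^3$, is then an orbit of a hyperbolic automorphism of the torus.

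### 2.3 Optimal stopping problem under partial observations

Let $n_T=\lceil T/\delta\rceil$ be the index of the first observation after the jump. A strategy consists of a finite stopping time $\tau$ of the observations and a decision $\hat a\in\{1,\dots,d\}$ based on $Y_1,\dots,Y_\tau$. Its cost is
$$J(\tau,\hat a)=\mathbb E\Big[\beta\delta\,(\tau-n_T)^++\alpha\mathbf 1_{\{\tau<n_T\}}+\gamma_{a_T\hat a}\mathbf 1_{\{\tau\ge n_T,\ \hat a\ne a_T\}}\Big].$$
The penalties $\alpha>0$ for a false alarm and $\gamma_{aa'}>0$ for a wrong mode are fixed. We study the value $V(\beta)=\inf J(\tau,\hat a)$ as the delay penalty $\beta$ tends to $0$.

## 3 Asymptotics of the value function

We first give the assumptions and the growth rate of the likelihood, then its consequences, and finally the strategy.

### 3.1 Notation and assumptions

Set $\mathbb T=\mathbb R/\mathbb Z$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and $K$ is a finite constant that may change from line to line. Random variables $\Xi_n$ *converge exponentially* to $c$ if $\mathbb P(|\Xi_n-c|>\epsilon)$ decays exponentially in $n$ for every $\epsilon>0$.

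We drop the index $a$ when a single post-change mode is considered. The following assumptions are in force throughout, for each such mode.

**(H1)** There is a function $\ell\ge1$ such that $\int e^{c\ell}d\nu<\infty$ for all $c>0$ and
$$|\log w(y|x)|\le\ell(y),\qquad|\log w(y|x)-\log w(y|x')|\le\ell(y)|x-x'|.$$

**(H2)** There are $v>0$ and $b\ne0$ such that $e^{-vt}e^{tM}x_0\to b$ as $t\to\infty$.

Set $\theta=e^{v\delta}$. A *relation* is a finite sequence $c_0,\dots,c_{m-1}$ in $\mathbb Z^p$ such that $\sum_k\theta^k\langle c_k,b\rangle=0$. The mode is *free* if all its relations are zero.

**(H3)** Every relation satisfies $\sum_k\langle c_k,e^{k\delta M}x\rangle=0$ for all $x\in\mathbb R^p$.

**Examples.** For the observations (1), (H1) holds with $\ell(y)=K(1+|y|)$. In Examples 1 and 2, (H2) and (H3) hold for every $v>0$, and the mode is free exactly when $\theta$ is transcendental. By the Hermite–Lindemann theorem, this is the case whenever $v\delta$ is algebraic. In Example 3, (H2) is clear, and a relation gives an integer vector $\sum_k(e^{k\delta M})^\top c_k$ orthogonal to $b$. The rational vectors orthogonal to $b$ form a proper subspace invariant under $(e^{\delta M})^\top$. It is trivial by irreducibility, so (H3) holds.

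We now introduce the stationary model. Let $\Omega$ be the closure in $(\mathbb T^p)^{\mathbb Z}$ of the line $\{(u\theta^kb)_{k\in\mathbb Z}:u\in\mathbb R\}$. It is a shift-invariant compact group. Let $\xi=(\xi_k)$ be distributed according to its Haar measure. The block $(\xi_0,\dots,\xi_{m-1})$ has the Haar law $\omega_m$ of the subtorus $\Omega_m$ annihilated by the relations of length $m$. By (H3), $\Omega_1=\mathbb T^p$. Set
$$q_m(z)=\int\prod_{k<m}w(z_k|t_k)\,\omega_m(dt),\qquad D=\int_{\mathbb T^p}\!\int w(y|x)\log w(y|x)\,\nu(dy)\,dx,$$
$$C_m=mD-\int q_m\log q_m\,d\nu^{\otimes m}.$$
Thus $C_m$ is the mutual information between $(\xi_0,\dots,\xi_{m-1})$ and its noisy observations. It is subadditive, so we may define
$$C=\lim_m\frac{C_m}m=\inf_m\frac{C_m}m,\qquad\Gamma=D-\min(v\delta,C)\ge0.$$
For a free mode the $\xi_k$ are independent, and $C=C_1$.

### 3.2 Growth of the likelihood

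Fix the post-change mode. We describe the position of the jump between two dates by $S=e^{v(\delta n_T-T)}\in[1,\theta)$. This variable is independent of $n_T$. Its law $\mu$ has a continuous density, bounded above and away from zero. The position at date $(n_T+k)\delta$ is $X_k(S)$, where
$$X_k(s)=\exp\big((k\delta+v^{-1}\log s)M\big)x_0.$$
In Example 1, this is $X_k(s)=sx_0\theta^k$.

Set $Z_k=Y_{n_T+k}$. The density of $(Z_0,\dots,Z_{n-1})$ with respect to $\nu^{\otimes n}$ is
$$L_n(z)=\int\Lambda_n(s,z)\,\mu(ds),\qquad\Lambda_n(s,z)=\prod_{k<n}w(z_k|X_k(s)).$$

**Theorem 3.1.** *Under (H1–3), $n^{-1}\log\Lambda_n(S,Z)$ converges exponentially to $D$, and $n^{-1}\log L_n(Z)$ converges exponentially to $\Gamma=D-\min(v\delta,C)$.*

The first discretization of [4] replaces the PDMP with a finite Markov chain. Call $(\bar L_n)$ a *finite-grid model* if it is the sequence of likelihoods of a hidden Markov chain, possibly time-inhomogeneous, with a bounded number of states, each emitting according to some $w(\cdot|x)$.

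**Corollary 3.2.** *Under (H1–3), with the infimum taken over all finite-grid models,*
$$\inf\ \liminf_{n\to\infty}\frac1n\,\mathbb E\log\frac{L_n(Z)}{\bar L_n(Z)}=(C-v\delta)^+.$$

Thus it is the slowly expanding flows, with $v\delta<C$, that grids of fixed size cannot approximate in this sense.

### 3.3 Detection, identification and dating

**Theorem 3.3.** *Under (H1–3), if $d=1$, then as $\beta\to0$,*
$$V(\beta)\sim\frac{\beta\delta\,\log(1/\beta)}{\lambda\delta+D-\min(v\delta,C)}.$$
*The cost of the strategy of Section 3.4 is equivalent to $V(\beta)$.*

**Theorem 3.4.** *Assume (H1–3) and $d\ge2$, and let $\beta\to0$.*

1. *If the rates $\Gamma_1,\dots,\Gamma_d$ are distinct, then $V(\beta)/(\beta\log(1/\beta))$ stays bounded away from $0$ and $\infty$.*
2. *If two modes are free and both satisfy $v_a\delta\ge C_1$, then $V(\beta)/(\beta\log(1/\beta))\to\infty$.*

*In particular, in Example 1 with distinct transcendental ratios $e^{v_a\delta}$, one has $V(\beta)=O(\beta\log(1/\beta))$ if and only if at most one mode satisfies $v_a\delta\ge C_1$.*

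**Theorem 3.5.** *In Example 2, for every $v>0$ and $\sigma>0$, the jump time $T$ is almost surely a measurable function of $(Y_n)_{n\ge1}$ if and only if $v\delta\le C$. Moreover $C=C_1$ if $e^{v\delta}$ is transcendental, and $C<C_1$ if it is algebraic.*

In Example 2, a direct computation gives
$$D=\sigma^{-2},\qquad C_1=\sigma^{-2}-\mathbb E\log \mathrm I_0\big(|1+\sigma\varepsilon_1|/\sigma^2\big),$$
where $\mathrm I_0$ is the modified Bessel function. In the range $v\delta\ge C_1$, the constant of Theorem 3.3 is therefore the same for all transcendental ratios and strictly smaller at each algebraic ratio. As a function of $v$, it is discontinuous at a dense set of points of that range.

### 3.4 Construction of a stopping strategy

Let $\mathcal P_k$ be the partition of $[1,\theta)$ into $2^{\lceil k\log_2\theta\rceil}$ equal intervals. These partitions are nested. The length of a cell of $\mathcal P_k$ lies between $\frac12(\theta-1)\theta^{-k}$ and $(\theta-1)\theta^{-k}$. Set
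$$j_*=\frac{\log(1/\beta)}{\lambda\delta+\Gamma},\qquad j_\beta=\lceil2j_*\rceil,\qquad n_\beta=\Big\lceil\frac{\log(1/\beta)}{\lambda\delta}\Big\rceil.$$
We quantize $S$ on the midpoints $s_P$ of the cells $P\in\mathcal P_{j_\beta}$, and set
$$\hat L_j(z)=\sum_{P}\mu(P)\Lambda_j(s_P,z),\qquad 1\le j\le j_\beta.$$
The strategy stops at the first $n$ such that

- either $e^{\lambda\delta j}\hat L_j(Y_{n-j+1},\dots,Y_n)\ge j^2/\beta$ for some $1\le j\le\min(n,j_\beta)$,
- or $n=n_\beta$.

It uses a number of evaluations of $w$ that is polynomial in $1/\beta$. If the mode is free and $v\delta\ge C_1$, no grid is needed: the proof shows that $\hat L_j(z)$ may be replaced with $\prod_{k<j}q_1(z_k)$.

## 4 Convergence of the likelihood and of the cost

We first prove a dichotomy for a translation-invariant experiment, then compare this experiment with the PDMP, and finally deduce the theorems.

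### 4.1 Information across scales

A *shift experiment* consists of a probability space $(\mathbb O,Q)$, a measurable flow $(\phi_s)_{s\in\mathbb R}$ preserving $Q$, and probability densities $p_u=p_0\circ\phi_{-u}$. We require that
$$|\log p_u|\le\bar\ell,\qquad|\log p_u-\log p_{u'}|\le\bar\ell\,|u-u'|,$$
for a function $\bar\ell$ with finite exponential moments of all orders. If $O$ has density $p_u$, then $\phi_sO$ has density $p_{u+s}$.

Fix $\vartheta>1$ and let $U\sim\mathcal N(0,r^2)$. Given $U$, let $(O_k)_{k\in\mathbb Z}$ be independent, with densities $p_{\vartheta^kU}$. For $A\subset\mathbb Z$, write $O_A=(O_k)_{k\in A}$. The map $\phi^A_s=(\phi_{\vartheta^ks})_{k\in A}$ adds $s$ to the parameter. When $A$ is finite, $p^A_u$ denotes the density of $O_A$ given $U=u$. Set
$$\rho_A(r)=r^{-2}\,\mathbb E\big[\mathbb E[U|O_A]^2\big],\qquad H_A(r)=I(U;O_A).$$
Thus $\rho_A(r)$ is the fraction of the variance explained by $O_A$ at scale $r$. The next lemma is proved in the appendix. Its last part is a form of de Bruijn's identity [20].

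**Lemma 4.1.**

1. *If $A\subset B$, then $0\le\rho_A\le\rho_B\le1$. If $A_n\uparrow A$, then $\rho_{A_n}\uparrow\rho_A$.*
2. *One has $\rho_{A+1}(r)=\rho_A(\vartheta r)$.*
3. *The function $r\mapsto r^2(1-\rho_A(r))$ is non-decreasing.*
4. *If $A$ is finite and $g_s=\mathbb E\,p^A_{s+U}$, then for all $s$,*
$$\int\frac{(\partial_sg_s)^2}{g_s}\,dQ^{\otimes A}=\frac{\rho_A(r)}{r^2},\qquad H_A(r)=\int_0^r\rho_A(t)\frac{dt}t\le K\min\Big(|A|,\ r\sum_{k\in A}\vartheta^k\Big).$$

The key estimate follows. It says that as long as $O_B$ leaves some variance, $O_A$ remains informative after $O_B$ has been seen.

**Lemma 4.2.** *Let $A$ be finite and disjoint from $B$. Let $N\ge1$ and $N'=\sqrt{1+2N^2}$. For all $r>0$,*
$$\frac{1-\rho_B(r)}{N'}\sqrt{\rho_A(N'r)}\le\sqrt{\rho_{A\cup B}(r)-\rho_B(r)}+\frac1{N^2}\sqrt{\rho_A(Nr)}.$$

**Proof.** Let $G_1,G_2\sim\mathcal N(0,N^2r^2)$ be independent of each other and of $(U,O)$. Set
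$$R=N'r,\qquad\tilde U=U+G_1+G_2,\qquad\tilde O=\phi^A_{G_1+G_2}O_A.$$
Then $\tilde U\sim\mathcal N(0,R^2)$. Given $(U,G_1,G_2,O_B)$, the variable $\tilde O$ has density $p^A_{\tilde U}$. Define $\psi=\psi(\tilde O)=\mathbb E[\tilde U|\tilde O]/R$. Since $\mathbb E[U|\tilde U,\tilde O]=r^2\tilde U/R^2$, one has
$$\mathbb E\psi=0,\qquad\mathbb E\psi^2=\rho_A(R),\qquad\mathbb E[\psi\,U/r]=\rho_A(R)/N'. \tag{2}$$

We first show that $f(u)=\mathbb E[\psi|U=u]$ is nearly linear. Write
$$f(u)=\mathbb E f_1(u+G_2),\qquad f_1(s)=\int\psi\,g_s\,dQ^{\otimes A},\qquad g_s=\mathbb E\,p^A_{s+G_1}.$$
Bayes' formula gives $|\psi(o)|\le\exp(2\sum_{k\in A}\bar\ell(o_k))$, so $f_1$ and $f$ are smooth with bounded derivatives. The Cauchy–Schwarz inequality and Lemma 4.1(4) yield
$$f_1'(s)^2\le\frac{\rho_A(Nr)}{(Nr)^2}\int\psi^2g_s\,dQ^{\otimes A}.$$
Gaussian integration by parts gives $f''(u)=(Nr)^{-2}\,\mathbb E[G_2f_1'(u+G_2)]$. Hence
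$$\mathbb Ef''(U)^2\le\frac{\mathbb Ef_1'(U+G_2)^2}{(Nr)^2}\le\frac{\rho_A(Nr)\rho_A(R)}{(Nr)^4}.$$
Let $(a_k)$ be the coefficients of $f(U)$ in the orthonormal Hermite polynomials of $U/r$. Then $r^4\,\mathbb Ef''(U)^2=\sum_k k(k-1)a_k^2\ge\sum_{k\ge2}a_k^2$. The coefficients $a_0$ and $a_1$ are given by (2). Therefore
$$f(U)=\frac{\rho_A(R)}{N'}\,\frac Ur+\zeta,\qquad\|\zeta\|_2\le\frac{\sqrt{\rho_A(Nr)\rho_A(R)}}{N^2}. \tag{3}$$

Now set $\Delta=(U-\mathbb E[U|O_B])/r$, so that $\mathbb E\Delta^2=\mathbb E[\Delta U/r]=1-\rho_B(r)\le1$. The variables $\psi$ and $O_B$ are independent given $U$. By (3),
$$\mathbb E[\Delta\psi]=\mathbb E[\Delta f(U)]\ge(1-\rho_B(r))\frac{\rho_A(R)}{N'}-\frac{\sqrt{\rho_A(Nr)\rho_A(R)}}{N^2}.$$
On the other hand, $\psi$ is a function of $(O_A,G_1,G_2)$, so
$$\mathbb E[\Delta\psi]=\mathbb E\big[\mathbb E[\Delta|O_{A\cup B}]\,\psi\big]\le\sqrt{\rho_{A\cup B}(r)-\rho_B(r)}\,\sqrt{\rho_A(R)}.$$
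We conclude by dividing by $\sqrt{\rho_A(R)}$. If this number is zero, the statement is trivial. $\Box$

Write $H_n=H_{\{0,\dots,n-1\}}$. Conditional independence gives $H_{n+k}(r)\le H_n(r)+H_k(\vartheta^nr)$. Hence the limit $c=\lim_nH_n(\infty)/n$ exists, and it is finite by Lemma 4.1(4).

**Proposition 4.3.** *For every shift experiment and every $\vartheta>1$,*
$$\lim_nH_n(1)/n=\min(\log\vartheta,\,c).$$
*Moreover, $U$ is almost surely a function of $O_{\mathbb Z}$ if and only if $\log\vartheta\le c$.*

**Proof.** Set $\kappa=\int_1^\vartheta\rho_{\mathbb Z}(r)\,dr/r$. By parts 1, 2 and 4 of Lemma 4.1,
$$H_n(1)=H_n(\vartheta^{-n})+\sum_{j=1}^n\int_1^\vartheta\rho_{\{-j,\dots,n-1-j\}}(r)\frac{dr}r=n\kappa+o(n).$$
In particular $\kappa\le c$. If $\rho_{\mathbb Z}\equiv1$, then $U$ is a function of $O_{\mathbb Z}$ and $\kappa=\log\vartheta\le c$, as required.

Suppose now that $\rho_{\mathbb Z}(r_0)<1$ for some $r_0$. By part 3, $1-\rho_{\mathbb Z}\ge\eta$ on $[r_0,\vartheta r_0]$, with $\eta=\vartheta^{-2}(1-\rho_{\mathbb Z}(r_0))$. By part 2, $\rho_{\mathbb Z}(\vartheta r)=\rho_{\mathbb Z}(r)$, so this bound holds for all $r$. Thus $U$ is not a function of $O_{\mathbb Z}$, and $\kappa<\log\vartheta$. It remains to prove that $\kappa=c$.

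Take $A=\{0,\dots,n-1\}$ and $B=\{k<0\}$. Then $\rho_{A\cup B}(r)=\rho_B(\vartheta^nr)$. The numbers
$$\kappa_j=\int_{\vartheta^j}^{\vartheta^{j+1}}\rho_B(r)\frac{dr}r=\int_1^\vartheta\rho_{\{k<j\}}(r)\frac{dr}r$$
increase to $\kappa$. Hence
$$\int_1^\infty(\rho_{A\cup B}-\rho_B)(r)\frac{dr}r=\sum_{j\ge0}(\kappa_{j+n}-\kappa_j)=\sum_{j=0}^{n-1}(\kappa-\kappa_j)=o(n).$$

Let $E_n=H_n(\infty)-H_n(1)=\int_1^\infty\rho_A(r)\,dr/r$, which is finite. Apply Lemma 4.2 with $N=4/\eta$, so that $(1-\rho_B)/N'\ge\eta/(2N)=2/N^2$. Take norms in $L^2([1,\infty),dr/r)$. Since $0\le\rho_A\le1$, we obtain
$$\frac2{N^2}\sqrt{(E_n-\log N')^+}\le o(\sqrt n)+\frac1{N^2}\sqrt{E_n}.$$
As $N$ does not depend on $n$, this forces $E_n=o(n)$, that is, $\kappa=c$. $\Box$

### 4.2 Comparison with the PDMP

For each $m\geq1$, we define a shift experiment $\mathcal E_m$ on $\Omega_m\times\mathbb Y^m$ by
$$Q=\omega_m\otimes\nu^{\otimes m},\qquad\phi_s(t,z)=\big((t_k-s\theta^kb)_{k<m},z\big),\qquad p_u(t,z)=\prod_{k<m}w(z_k|t_k+u\theta^kb).$$
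Let $h_m$ be the mutual information between $U\sim\mathcal N(0,1)$ and one observation of density $p_U$. For the PDMP, $t$ will represent the trajectory predicted from the leading digits of $S$, and $u$ the remaining digits.

**Lemma 4.4.** *One has $\limsup_mh_m/m\ge\min(v\delta,C)$.*

**Proof.** For $t\in(\mathbb T^p)^n$, let $i_r(t)$ be the mutual information between $U\sim\mathcal N(0,r^2)$ and conditionally independent observations $W_k$ of densities $w(\cdot|t_k+U\theta^kb)$, $k<n$. Then $h_n=\int i_1\,d\omega_n$. As $r\to\infty$, the law of $(U\theta^kb)_{k<n}$ converges to $\omega_n$, as one sees on Fourier coefficients. By dominated convergence, $i_r(t)\to C_n$ for $t\in\Omega_n$.

We claim that, with $K$ independent of $r$ and $n$,
$$|i_r(t)-i_r(t')|\le K\sum_{k<n}|t_k-t'_k|. \tag{4}$$
Indeed, write $i_r(t)=I(U;W_{\ne k})+I(U;W_k|W_{\ne k})$. Only the second term depends on $t_k$. It is a difference of two averages of integrals $\int\bar w\log\bar w\,d\nu$, where $\bar w$ is a mixture of densities $w(\cdot|t_k+x)$ with weights that do not depend on $t_k$. By (H1), each such integral is Lipschitz in $t_k$ with constant $\int\ell(1+\ell)e^\ell d\nu$. This proves (4).

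Next we approximate $\xi$ by independent blocks. Given $\epsilon>0$, there are an integer $m$ and a process $\xi'$, made of independent blocks of law $\omega_m$, such that
$$\sum_{k<n}\mathbb E|\xi_k-\xi'_k|\le\epsilon n\quad\text{for all multiples $n$ of $m$.} \tag{5}$$
For a free mode, take $m=1$ and $\xi'=\xi$.

In general, the dual group of $\Omega$ is the subgroup of $\mathbb R$ generated by the numbers $\theta^k\langle c,b\rangle$, with $k\in\mathbb Z$ and $c\in\mathbb Z^p$. The shift acts on it by multiplication by $\theta$. No non-zero orbit is finite, so the shift is an ergodic automorphism of $\Omega$. Ergodic automorphisms of compact metrizable abelian groups are Bernoulli [15], and every finite partition of a Bernoulli system is very weak Bernoulli [18, 19]. The latter property means the following. Let $\bar\xi_k$ be the cell containing $\xi_k$ in a finite partition of $\mathbb T^p$, and let $\epsilon'>0$. For some $m$, the conditional law of an $m$-block of $\bar\xi$ given any finite past can be coupled with its unconditional law so that the expected proportion of differing symbols is at most $\epsilon'$.

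Apply these couplings successively to the blocks of $\bar\xi$. Each new block has the unconditional law given all earlier blocks, so the new blocks are independent. Draw each block of $\xi'$ from $\omega_m$ conditioned on the corresponding new symbols. This gives (5) when $\epsilon'$ and the cells are small enough.

Now $\mathbb E\,i_r(\xi'_0,\dots,\xi'_{jm-1})$ is the quantity $H_j(r)$ for the experiment $\mathcal E_m$ with $\vartheta=\theta^m$. By (4) and (5) with $r\to\infty$, the constant $c$ of this experiment is at least $m(C-K\epsilon)$. Proposition 4.3, followed by (4) and (5) with $r=1$, gives
$$\liminf_j\frac{h_{jm}}{jm}\ge\min(v\delta,C)-2K\epsilon.\qquad\Box$$

By (H2), $Mb=vb$ and $X_k'(s)=\theta^k(b+o(1))$ uniformly in $s$. Hence, for some sequence $\epsilon_k\to0$,
$$|X_k(s')-X_k(s)-(s'-s)\theta^kb|\le\epsilon_k\theta^k|s'-s|. \tag{6}$$
For fixed $m$, write $X^{(j)}=(X_{jm+k}(S))_{k<m}$, reduced modulo $\mathbb Z^p$, and $Z^{(j)}=(Z_{jm+k})_{k<m}$. By (H3), $X^{(j)}\in\Omega_m$. The following equidistribution lemma is proved in the appendix.

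**Lemma 4.5.** *The law of $X^{(j)}$ converges to $\omega_m$. If $G(t,z)$ is continuous in $t\in\Omega_m$ and $|G(t,z)|\le K\sum_{k<m}\ell(z_k)$, then $n^{-1}\sum_{j<n}G(X^{(j)},Z^{(j)})$ converges exponentially to $\int G\,p_0\,dQ$.*

### 4.3 Proof of the main theorems

**Proof of Theorem 3.1.** The statement on $\Lambda_n$ is Lemma 4.5 with $m=1$. One more observation changes $\log L_n(Z)$ by at most $\ell(Z_n)$. For any fixed $m$, we may thus restrict to multiples $n$ of $m$. Below, a bound holds *typically* if it fails with exponentially small probability.

*Lower bound.* Restrict the integral defining $L_n$ to the cell of $\mathcal P_{\lceil(1+\epsilon)n\rceil}$ containing $S$. By (H1) and (6),
$$\log L_n(Z)\ge\log\Lambda_n(S,Z)-(1+\epsilon)nv\delta-K-K\theta^{-\epsilon n}\sum_{k<n}\ell(Z_k).$$
This gives the lower bound $D-v\delta$.

Next, the ratio $\prod_{j<n/m}q_m(Z^{(j)})/L_n(Z)$ has mean one. By Markov's inequality, it is typically at most $e^{\epsilon n}$. Lemma 4.5 with $G=\log q_m$ then gives the lower bound $D-C_m/m$. Letting $m\to\infty$, we obtain the lower bound $\max(D-v\delta,D-C)=\Gamma$.

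*Upper bound.* We locate $S$ block by block, in the manner of local entropy averages [10]. Consider the function
$$s'\longmapsto\prod_{k<m}w(z_{jm+k}|X_{jm+k}(s')).$$
Let $R_j(s,z)$ be its Lebesgue average over the cell of $\mathcal P_{(j+1)m}$ containing $s$, divided by its average over the cell of $\mathcal P_{jm}$ containing $s$. For fixed $z$ and uniform $s$, the products $\prod_{j<J}R_j(s,z)$ form a martingale of mean one. Since $\mu$ has a bounded density,
$$\mathbb E\Big[\frac{L_n(Z)}{\Lambda_n(S,Z)}\prod_{j<n/m}R_j(S,Z)\Big]=\iint L_n(z)\prod_{j<n/m}R_j(s,z)\,\mu(ds)\,\nu^{\otimes n}(dz)\le K.$$
So, typically,
$$\log L_n(Z)\le\log\Lambda_n(S,Z)-\sum_{j<n/m}\log R_j(S,Z)+\epsilon n. \tag{7}$$

We bound $R_j$ from below using (6). For $s'$ in the smaller cell, $|X_{jm+k}(s')-X_{jm+k}(S)|\le K\theta^{k-m}$. For $s'$ in the larger cell, $u=(s'-S)\theta^{jm}$ ranges over a subinterval of $[-\theta,\theta]$ of length at least $(\theta-1)/2$. Moreover, for $j\ge j_0(m)$, the point $X_{jm+k}(s')$ is then within $1/m$ of $X_{jm+k}(S)+u\theta^kb$. Therefore $\log R_j(S,Z)\ge G(X^{(j)},Z^{(j)})$ for $j\geq j_0(m)$, where
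$$G(t,z)=\log\frac{p_0(t,z)}{\int_{-\theta}^\theta p_u(t,z)\,du}-K-K\sum_{k<m}\big(\theta^{k-m}+m^{-1}\big)\ell(z_k)$$
and $K$ does not depend on $m$. Each of the first $j_0$ terms $\log R_j$ is bounded in absolute value by $2\sum_k\ell(Z_{jm+k})$, so these terms are negligible.

Let $\varphi$ be the standard Gaussian density. Let $O$ have density $p_0$ and be independent of $U\sim\mathcal N(0,1)$. By translation invariance,
$$h_m=\mathbb E\log\frac{p_0(O)}{\int p_u(O)\varphi(u+U)\,du}\le\mathbb E\log\frac{p_0(O)}{\int_{-\theta}^\theta p_u(O)\,du}-\mathbb E\log\varphi(|U|+\theta).$$
Thus $\int G\,p_0\,dQ\ge h_m-K$, again with $K$ independent of $m$. By (7) and Lemma 4.5, typically
$$n^{-1}\log L_n(Z)\le D-(h_m-K)/m+3\epsilon.$$
By Lemma 4.4, we can choose $m$ so that the right-hand side is at most $\Gamma+4\epsilon$. $\Box$

**Proof of Theorem 3.3.** With Theorem 3.1 at hand, we follow the change-of-measure method of [12, 21].

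*Cost of the strategy.* The event $\{n_T>n\}$ has probability $e^{-\lambda\delta n}$. Given this event, $Y_1,\dots,Y_n$ are independent with law $\nu$, and each $\hat L_j$ has mean one. Hence
$$\mathbb P(\tau<n_T)\le e^{-\lambda\delta n_\beta}+\sum_{j\ge1}\sum_{n\ge j}e^{-\lambda\delta(n-j)}\frac\beta{j^2}\le K\beta.$$

By (H1) and (6),
$$|\log\hat L_j(Z)-\log L_j(Z)|\le K\sum_{k<j}\theta^{k-j_\beta}\ell(Z_k),$$
and the right-hand side has bounded mean. Take $j=\lceil(1+\epsilon)j_*\rceil$ with $0<\epsilon<1$. By Theorem 3.1, $e^{\lambda\delta j}\hat L_j(Z)\ge j^2/\beta$ with probability tending to one. On this event the delay is at most $j$. In all cases it is at most $n_\beta=O(j_*)$. So the cost is at most $(1+\epsilon+o(1))\beta\delta j_*$.

For a free mode with $v\delta\ge C_1$, the same argument applies to $\prod_{k<j}q_1(z_k)$, whose growth rate is $D-C_1=\Gamma$ by Lemma 4.5.

*Lower bound.* It suffices to consider strategies of cost $O(\beta\log(1/\beta))$. Let $\mathbb P_\infty=\nu^{\otimes\mathbb N}$. For every $n$,
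$$e^{-\lambda\delta n}\,\mathbb P_\infty(\tau\le n)\le\mathbb P(\tau<n_T)\le K\beta\log(1/\beta).$$
Fix $k\ge1$, and set $j=\lfloor(1-\epsilon)j_*\rfloor$ and $n=k+j-1$. Given $n_T=k$, the first $n$ observations have density $L_j(Y_k,\dots,Y_n)$. Thus, for $\eta>0$,
$$\mathbb P(\tau\le n\,|\,n_T=k)\le e^{j(\Gamma+\eta)}\,\mathbb P_\infty(\tau\le n)+\mathbb P\big(L_j(Z)>e^{j(\Gamma+\eta)}\big).$$
For $\eta$ small, the first term is $O(\beta^{\epsilon/2})$. The second tends to zero by Theorem 3.1. So the conditional expected delay is at least $(1-\epsilon-o(1))j_*$. Fatou's lemma, applied to the sum over $k$, ends the proof. $\Box$

**Proof of Theorem 3.4.** *Part 1.* Conditioning on $a_T=1$ and applying Theorem 3.3 gives the lower bound. For the upper bound, stop at time $n=\lceil K\log(1/\beta)\rceil$ and choose the most probable value of $a_T$. It suffices to show that the error probability decays exponentially in $n$, and then to take $K$ large.

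Let $L^{a,k}$ be the density of $(Y_1,\dots,Y_n)$ given $a_T=a$ and $n_T=k$. For $\eta\in(0,1)$, the error probability is at most
$$\sum_{a\ne a'}\Big(2\,\mathbb P(n_T>\eta n)+\sum_{k,k'\le\eta n}\int\min(L^{a,k},L^{a',k'})\,d\nu^{\otimes n}\Big).$$
Say $\Gamma_a>\Gamma_{a'}$. For $\eta$ small, choose $\Gamma_{a'}<g_1<g_2<(1-\eta)\Gamma_a$. By Theorem 3.1, the set $\{L^{a,k}\le e^{ng_2}\}$ has exponentially small mass under $L^{a,k}$. So does the set $\{L^{a',k'}>e^{ng_1}\}$ under $L^{a',k'}$. Both estimates are uniform in $k,k'\le\eta n$. Outside these two sets, $L^{a',k'}\le e^{-n(g_2-g_1)}L^{a,k}$. All the integrals are therefore exponentially small.

*Part 2.* Let $a,a'$ be the two modes. Let $\mathbb P_a$ and $\mathbb P_{a'}$ be the laws of the observations given the mode and $n_T=1$. Let $\mathbb Q=(q_1\nu)^{\otimes\mathbb N}$, and let $\Xi^a_n$ be the logarithm of the density of $\mathbb P_a$ with respect to $\mathbb Q$ on the first $n$ observations. By Theorem 3.1 and Lemma 4.5, $\Xi^a_n/n\to0$ in $\mathbb P_a$-probability. So, for events $E_n$ depending on these observations,
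$$\mathbb P_a(E_n)\ge\tfrac12\quad\Longrightarrow\quad\mathbb Q(E_n)\ge e^{-o(n)}. \tag{8}$$
The same holds for $a'$.

Replacing one observation $y$ with $y'$ changes $\Xi^{a'}_n$ by at most $2\ell(y)+2\ell(y')$. Under $\mathbb Q$, the increments of its Doob martingale are thus bounded by $2\ell(Y_k)+K$. Bernstein's inequality shows that $(\Xi_n^{a'}-\mathbb E_{\mathbb Q}\Xi_n^{a'})/n$ converges exponentially to $0$. Applying (8) for $a'$ to $\{|\Xi^{a'}_n|\le\epsilon n\}$, we get $\mathbb E_{\mathbb Q}\Xi_n^{a'}=o(n)$. Hence $\mathbb Q(\Xi^{a'}_n<-\epsilon n)$ is exponentially small for each $\epsilon>0$. Since
$$\mathbb P_{a'}(E_n)\ge e^{-\epsilon n}\big(\mathbb Q(E_n)-\mathbb Q(\Xi^{a'}_n<-\epsilon n)\big),$$
it follows from (8) that
$$\mathbb P_a(E_n)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_{a'}(E_n)\ge e^{-o(n)}. \tag{9}$$

Suppose that some strategies have cost $O(\beta\log(1/\beta))$ along a sequence $\beta\to0$. Take $n=\lceil K\log(1/\beta)\rceil$ and $E_n=\{1\le\tau\le n,\ \hat a=a\}$. For $K$ large, Markov's inequality gives $\mathbb P_a(E_n)\ge1/2$ for small $\beta$. But $\mathbb P_{a'}(E_n)=O(\beta\log(1/\beta))$ is exponentially small in $n$, which contradicts (9).

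The last statement follows because $\Gamma_a=D-\min(v_a\delta,C_1)$ for free modes. $\Box$

**Proof of Theorem 3.5.** The phase sensor is itself a shift experiment. Take for $Q$ the law of $\sigma\varepsilon_1$, for $\phi_s$ the rotation of angle $2\pi s$, and for $p_u$ the density of $e^{2\pi iu}+\sigma\varepsilon_1$. With $\vartheta=\theta$, one has $H_n(\infty)=C_n$. By Proposition 4.3, a Gaussian $U$ can be recovered from $O_{\mathbb Z}$ if and only if $v\delta\le C$.

Complete $(Y_n)_{n\ge1}$ with independent variables of density $p_0$ at the indices $n\le0$. These additional variables do not affect whether $T$ can be recovered. Given $T$, compare the completed sequence with $O_{\mathbb Z}$ given $U=u$, where $u=x_0e^{-vT}$. Their means agree for $n\ge n_T$ and differ by $O(\theta^n)$ as $n\to-\infty$. By the Cameron–Martin theorem, the two laws are equivalent. Hence $T$ can be recovered if and only if some function of $O_{\mathbb Z}$ returns $u$ almost surely, for almost every $u\in(0,x_0)$.

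If such a function exists, the flow $\phi^{\mathbb Z}$ and the shift of indices provide one for every translate of $\theta^j(0,x_0)$, hence for every interval $[-R,R]$. Letting $R\to\infty$, we recover a Gaussian $U$. The converse is immediate. This proves the first statement.

If $\theta$ is transcendental, the mode is free and $C=C_1$. Otherwise, let $(c_k)_{k<m}$ be a non-zero relation, and set $W_k=e^{2\pi i\xi_k}+\sigma\varepsilon_k$. Write $z^{[c]}=z^c$ for $c\ge0$ and $z^{[c]}=\bar z^{-c}$ for $c<0$. These functions are harmonic, so $\mathbb E[W_k^{[c]}|\xi]=e^{2\pi ic\xi_k}$. Thus $\mathbb E\prod_kW_k^{[c_k]}=1$, whereas $\prod_k\mathbb EW_k^{[c_k]}=0$. The $W_k$ are not independent, so $C\le C_m/m<C_1$. $\Box$

## 5 Conclusion

For expanding linear flows with periodic observations satisfying (H1–3), we have found the first-order value of the detection problem and a strategy that attains it. The jump date absorbs $v\delta$ units of information per observation, up to the limit $C$ set by the stationary model.

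Several questions remain open. With several post-change modes, Theorem 3.4 concerns only the order of the value; the constant would require the growth rate of the likelihood of a wrong mode. Exact dating is proved only for the phase sensor. Our results are asymptotic, and they do not settle whether the strategy of [4] is close to optimal at fixed costs. Finally, Lemma 4.2 relies on a translation symmetry, and we do not know for which nonlinear chaotic flows the formula for $\Gamma$ remains valid.

## A Proofs

**Proof of Lemma 4.1.** Part 1 follows from Jensen's inequality and martingale convergence. Part 2 holds because $(O_{k+1})_k$ given $U=u$ has the law of $(O_k)_k$ given $U=\vartheta u$.

For part 3, note that $r^2(1-\rho_A(r))$ is the minimal mean square error for estimating $U$ from $O_A$. If $G$ is an independent centered Gaussian variable, then $(U+G,\phi^A_GO_A)$ is the same model at a larger scale. Revealing $G$ can only reduce the error, and it brings us back to the original model.

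For part 4, Bayes' formula gives $\partial_sg_s/g_s=\mathbb E[U|O_A]/r^2$ at $s=0$. This proves the first identity at $s=0$, and the invariance of $Q$ extends it to all $s$. By the same invariance, neither $\int p^A_u\log p^A_u$ nor $\int g_s\log g_s$ depends on its index, and $H_A(r)$ is their difference. Differentiating the second integral twice in $s$ gives
$$\int(\partial_s^2g_s)\log g_s=-\int\frac{(\partial_sg_s)^2}{g_s}.$$
The heat equation $\partial_rg_s=r\,\partial_s^2g_s$ then yields $H_A'(r)=\rho_A(r)/r$. All derivatives fall on the Gaussian kernel, so the bound $|\log p_u|\le\bar\ell$ justifies differentiating under the integrals. Finally,
$$H_A(r)\le\mathbb E\log\frac{p^A_U(O_A)}{p^A_0(O_A)}\le K\sum_{k\in A}\min(1,r\vartheta^k).$$
This gives the stated bound and $H_A(0+)=0$. $\Box$

**Proof of Lemma 4.5.** Given $S$, the variables $G(X^{(j)},Z^{(j)})$ are independent, with uniformly bounded exponential moments. Their conditional means are $g_j=g(X^{(j)})$, for a continuous function $g$ with $\int g\,d\omega_m=\int G\,p_0\,dQ$. By Bernstein's inequality, it suffices to treat $n^{-1}\sum_jg_j$. As $\mu$ has a bounded density, we may take $S$ uniform.

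Let $\mathcal G_j$ be generated by the cell of $\mathcal P_{jm}$ containing $S$. Fix an integer $l$. On a cell of $\mathcal P_{(j-l)m}$, (6) shows that $X^{(j)}$ is within $o(1)$ of a segment $t+u(\theta^kb)_{k<m}$ as $j\to\infty$. Here $t\in\Omega_m$, and $u$ is uniform on an interval of length at least $\theta^{lm}(\theta-1)/2$. By the Kronecker–Weyl theorem, long segments equidistribute in $\Omega_m$, uniformly in $t$. On a cell of $\mathcal P_{(j+l)m}$, the block $X^{(j)}$ varies by $O(\theta^{-lm})$. So, for $l$ large and all large $j$,
$$\Big|\mathbb E[g_j|\mathcal G_{j-l}]-\int g\,d\omega_m\Big|\le\epsilon,\qquad\big|g_j-\mathbb E[g_j|\mathcal G_{j+l}]\big|\le\epsilon.$$
Along each residue class modulo $2l$, the variables $\mathbb E[g_j|\mathcal G_{j+l}]-\mathbb E[g_j|\mathcal G_{j-l}]$ are bounded martingale differences. Azuma's inequality gives exponential convergence.

The first of the two estimates holds for any continuous $g$. Since the density of $\mu$ is uniformly continuous, it also gives the convergence in law. $\Box$

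**Proof of Corollary 3.2.** Since $|\log L_n(Z)|\le\sum_{k<n}\ell(Z_k)$, Theorem 3.1 and uniform integrability give $n^{-1}\mathbb E\log L_n(Z)\to\Gamma$.

Consider a finite-grid model with at most $N_0$ states, and fix $m$. Let $\bar q_j$ be the average, over the states at time $jm$, of the density of the $j$-th block given that state. In this model, the density of the $j$-th block given the previous ones is at most $N_0\bar q_j$. If $f_j$ is the true density of $Z^{(j)}$, then
$$\mathbb E\log\bar q_j(Z^{(j)})\le\int f_j\log f_j\,d\nu^{\otimes m}.$$
By Lemma 4.5 and dominated convergence, the right-hand side tends to $mD-C_m$. Hence
$$\limsup_nn^{-1}\mathbb E\log\bar L_n(Z)\le D-C_m/m+(\log N_0)/m.$$
Letting $m\to\infty$ shows that the infimum is at least $\Gamma-(D-C)=(C-v\delta)^+$.

Conversely, project $\omega_m$ onto a finite $\epsilon$-net of $\Omega_m$, and draw independent blocks from the projected law. This is a finite-grid model. By (H1), the logarithm of its block density differs from $\log q_m$ by at most $\epsilon\sum_k\ell(z_k)$. By Lemma 4.5, its relative entropy per observation is asymptotically at most $\Gamma-D+C_m/m+K\epsilon$. We conclude by letting $\epsilon\to0$ and $m\to\infty$. $\Box$
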